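\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb}
\title{Smallest unsatisfiable tree formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{$(k,s)$-formula} each clause involves $k$ distinct variables and no variable is used by more than $s$ clauses. Gebauer's unsatisfiable $(k,4\cdot\frac{2^k}{k})$-formulas are \emph{tree formulas}: they are refuted by a decision tree that uses no clause twice. We show that for fixed $c>\frac1e$ and $s=\lfloor c\cdot\frac{2^{k+1}}{k}\rfloor$ the smallest tree formula has $\Theta(2^{\tau(c)k}/k)$ clauses, where $\tau(c)$ is the first zero of an explicit function. In particular, Gebauer's formulas have optimal size among tree formulas, up to a constant factor. We also show that at the least $s$ for which tree formulas exist, their size is at least doubly exponential in $k$. Both results hold for the class MU(1) as well.
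\end{abstract}

\section{Tight size bounds for tree formulas}

A \emph{search tree} of a CNF formula is a binary tree in which every inner node queries a variable, no variable is queried twice on a branch, and every leaf is labeled with a clause falsified by the answers on its branch. A \emph{tree formula} is a formula that has a search tree whose leaves carry distinct clauses. Such a formula is unsatisfiable. Let $m(k,s)$ be the least number of clauses of a $(k,s)$-formula that is a tree formula, and $\infty$ if there is none.

For $c>0$ let $y$ be the continuous function with
\[
y(x)=1\quad(0\le x\le 1),\qquad y'(x)=-c\,y(x-1)\quad(x>1).
\]
For $c>\frac1e$ every solution of this equation has arbitrarily large zeros \cite{GL}, and we let $\tau(c)$ be the first zero of $y$. For example, $\tau(c)=1+\frac1c$ for $c\ge1$, and $\tau(\frac12)\approx3.74$. Logarithms are to the base 2.

\begin{theo}\label{theo:tradeoff}
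Let $c>\frac1e$ be fixed and let $s=\lfloor c\cdot\frac{2^{k+1}}{k}\rfloor$. Then, as $k\to\infty$,
\[
m(k,s)=\Theta\bigl(2^{\tau(c)k}/k\bigr).
\]
\end{theo}

The formula of Gebauer \cite{G} has $c=2$ and, for $k$ a power of 2, it has $2\cdot\frac{2^k}{k}(2^{k/2}-1)$ clauses. Since $\tau(2)=\frac32$, this is optimal for tree formulas up to a constant factor. Moreover, replacing her constant 4 by any smaller one costs a factor exponential in $k$.

Kratochv\'{\i}l, Savick\'y and Tuza \cite{KST} proved that all $(k,\frac{2^k}{ek})$-formulas are satisfiable. Gebauer, Szab\'o and Tardos \cite{GST} showed that unsatisfiable formulas first appear at $s=(\frac1e+o(1))\frac{2^{k+1}}{k}$, and that tree formulas attain this. So Theorem \ref{theo:tradeoff} covers every constant above the threshold. In \cite[Section 7]{GST} they note that size $2^{O(k)}$ suffices for fixed $c>\frac1e$, and they suggest that the smallest trees at the threshold itself are doubly exponential. The next theorem proves a doubly exponential lower bound and describes the transition between the two regimes.

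\begin{theo}\label{theo:threshold}
Let $s_0=s_0(k)$ be the least integer with $m(k,s_0)<\infty$, and let $r=r(k)\ge0$ be an integer with $r=o(\frac{2^k}{k})$. Then
\begin{align*}
\log m(k,s_0+r)&\ge(\pi-o(1))\sqrt{\frac{k2^k}{e(r+8)}},\\
\log m(k,s_0+r)&\le(\pi+o(1))\sqrt{\frac{k2^k}{e(r-6)}}\qquad\text{if } r\ge7.
\end{align*}
In particular, $m(k,s_0)\ge 2^{2^{k/2}}$ for all large $k$.
\end{theo}

We do not claim these bounds on the number of clauses for arbitrary unsatisfiable formulas. However, for $c\ge1$ arbitrary formulas cannot have much smaller search trees.

\begin{theo}\label{theo:general}
Let $k\ge3$ and $c>0$. Every search tree of an unsatisfiable $(k,c\cdot\frac{2^{k+1}}{k})$-formula has at least $2^{k+\lfloor(k-2)/c\rfloor}/(2k^2)$ leaves.
\end{theo}

For fixed $c\ge1$ this is tight up to a factor $O(k)$, by Theorem \ref{theo:tradeoff}.

Our examples come from the trees introduced in \cite{G}, which we parametrize as in \cite{GST}. A \emph{$(k,s)$-tree} is a binary tree in which every leaf has depth at least $k$ and every node has at most $s$ leaves within distance $k$ below it. Give each pair of siblings two complementary literals of a new variable, and for each leaf form a clause from the last $k$ literals of its branch. The result is a $(k,s)$-formula and a tree formula, with one clause per leaf.

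Recall that MU(1) is the class of minimal unsatisfiable formulas with one more clause than variables. Apart from the empty clause, every such formula arises from two variable-disjoint members of MU(1) by adding a new literal $x$ to some clauses of the first and $\bar x$ to some clauses of the second \cite{DDK} (see also \cite{HS}). By induction it is a tree formula. On the other hand, a smallest $(k,s)$-tree gives a formula in MU(1) \cite[proof of Theorem 1.4]{GST}. We prove the lower bounds for all tree formulas and the upper bounds for $(k,s)$-trees. So Theorems \ref{theo:tradeoff} and \ref{theo:threshold} also hold for MU(1) and for $(k,s)$-trees, each with its own $s_0$.

Both bounds are governed by one sequence. Let $g_t=0$ for $t<0$, let $g_0=1$, and let
\begin{equation}\label{eq:def}
S_t=g_t+g_{t-1}+\dots+g_{t-k+1},\qquad g_t=S_{t-1}-(s-1)g_{t-k}\quad(t\ge1).
\end{equation}
Let $h=h(k,s)$ be the least $t\ge0$ with $g_t\le0$, and $\infty$ if there is none. From now on, except in the proof of Theorem \ref{theo:general}, $k$ is large and $s$ is a real number with
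\[
\frac{2^{k-1}}{k}\le s\le K\cdot\frac{2^k}{k}
\]
for a fixed $K$. Implied constants depend only on $K$, and on $c$ where it occurs.

\begin{lemm}\label{lemm:lower}
If $m(k,s)$ is finite then $h$ is finite and $m(k,s)\ge 2^{h-O(h/k)}/k$.
\end{lemm}

\begin{lemm}\label{lemm:upper}
If $s$ is an integer and $h$ is finite then there is a $(k,s+6)$-tree with $O(2^h/k)$ leaves.
\end{lemm}

\begin{lemm}\label{lemm:h}
Let $D$ be the maximum of $\varphi(\lambda)=(2-\lambda)(1+\lambda+\dots+\lambda^{k-1})$ on $[1,2]$. Then $D=(1+o(1))\frac{2^{k+1}}{ek}$, and the following hold.
\begin{itemize}
\item[(a)] If $c>\frac1e$ is fixed and $s=c\cdot\frac{2^{k+1}}{k}+O(1)$ then $h=\tau(c)k+O(1)$.
\item[(b)] If $s=(1+\varepsilon)D$ with $0<\varepsilon=\varepsilon(k)\to0$ then $h=(\pi+o(1))\,k/\sqrt{2\varepsilon}$.
\end{itemize}
\end{lemm}

We derive the first two theorems now and prove the lemmas afterwards.

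\medskip\noindent
\emph{Proof of Theorem \ref{theo:tradeoff}:} Apply Lemma \ref{lemm:lower} to $s$ and Lemma \ref{lemm:upper} to $s-6$. In both cases $h=\tau(c)k+O(1)$ by Lemma \ref{lemm:h}(a). $\Box$

\medskip\noindent
\emph{Proof of Theorem \ref{theo:threshold}:} By Lemma \ref{lemm:h}(b), $h(k,\lceil D\rceil+1)$ is finite, so $s_0<D+8$ by Lemma \ref{lemm:upper}. Suppose that $s_0\le D$ for infinitely many $k$. For these $k$ we have $m(k,(1+\varepsilon)D)\le m(k,s_0)$ for every $\varepsilon>0$. If $\varepsilon(k)$ tends to 0 fast enough, this contradicts Lemmas \ref{lemm:lower} and \ref{lemm:h}(b). Hence $D<s_0<D+8$ for large $k$.

For the lower bound apply Lemma \ref{lemm:lower} to $s=D+r+8$, where $\varepsilon=(r+8)/D$. For the upper bound apply Lemma \ref{lemm:upper} to $s=s_0+r-6$, where $\varepsilon\ge(r-6)/D$. In both cases $\varepsilon\to0$, and the claims follow from Lemma \ref{lemm:h}(b) because $k^2D/2=(1+o(1))k2^k/e$. $\Box$

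\section{The sequence}

By \eqref{eq:def} we have $\sum_t g_tz^t=1/P(z)$, where
\[
P(z)=1-z-\dots-z^{k-1}+(s-2)z^k .
\]
Also $g_t=2^{t-1}$ for $1\le t<k$, $S_t=2^t$ for $0\le t<k$, and
\begin{align}
S_t&=2S_{t-1}-s\,g_{t-k}&&(t\ge1),\label{eq:S}\\
g_t&=2g_{t-1}-(s-1)g_{t-k}+(s-2)g_{t-k-1}&&(t\ge2).\label{eq:g}
\end{align}
Let $p$ be the least $t\ge2$ with $g_t<\frac32g_{t-1}$, and $\infty$ if there is none. Then $g_t$ is positive and nondecreasing for $0\le t<p$, so $p\le h$. For $1\le t\le k+3$ we have $g_t=(1-o(1))2^{t-1}$, so $p\ge k+4$.

The sequence almost doubles until shortly before it changes sign. The argument for (a) below is a standard one for delay equations \cite{GL}.

\begin{lemm}\label{lemm:smooth}
\begin{itemize}
\item[(a)] For $2\le t\le p-\frac k4$ we have $2-O(\frac1k)\le g_t/g_{t-1}\le2$.
\item[(b)] If $p$ is finite then $h\le p+12$ and $g_{p-1}\ge s\,g_{p-1-k}$, and $H=p+19$ satisfies $S_H\le-s\,g_{H-k}$.
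\end{itemize}
\end{lemm}
\emph{Proof:} Put $\gamma_t=2^{-t}g_t$, $\delta_t=\gamma_{t-1}-\gamma_t$ and $\sigma=2^{-k}s=\Theta(\frac1k)$. By \eqref{eq:g} and the choice of $p$,
\begin{equation}\label{eq:delta}
0\le\delta_t\le\sigma\gamma_{t-k}\ \ (2\le t<p+k),\qquad
\delta_t\ge\tfrac\sigma3\gamma_{t-k}\ \ (k+2\le t<p+k).
\end{equation}
In particular $\gamma_t$ is nonincreasing for $0\le t<p+k$.

(a) Let $q=\lfloor k/8\rfloor$. For $k<t\le p-\frac k4$ we have $\gamma_{t+q}>0$, so
\[
\gamma_t>\delta_{t+1}+\dots+\delta_{t+q}\ge\tfrac{q\sigma}{3}\gamma_{t-(k-q)}=\Omega(\gamma_{t-(k-q)}).
\]
For $0\le t\le k$ we have $\frac13\le\gamma_t\le1$. So $\gamma_{t-j}=O(\gamma_t)$ whenever $0\le t\le p-\frac k4$ and $0\le j\le k-q$. Using this twice gives $\gamma_{t-k}=O(\gamma_t)$. By \eqref{eq:delta}, $0\le\delta_t=O(\gamma_t/k)$, as claimed.

(b) Since $g_{p-1}\ge\frac32g_{p-2}$, we have $\gamma_{p-1}\ge3\delta_{p-1}\ge\sigma\gamma_{p-1-k}$, that is, $g_{p-1}\ge s\,g_{p-1-k}$. Let $\eta=\sigma\gamma_{p-k}>0$. Since $g_p<\frac32g_{p-1}$, we have $\gamma_p<3\delta_p\le3\eta$. For $1\le i\le20$, part (a) and \eqref{eq:delta} give $\delta_{p+i}\ge\eta/4$, and so $\gamma_{p+i}<(3-\frac i4)\eta$. Hence $h\le p+12$ and $\gamma_{H+1}<-2\eta$. Finally, by \eqref{eq:def},
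\[
S_H\le g_{H+1}+s\,g_{H+1-k}\le2^{H+1}(-2\eta+\eta)\le-s\,g_{H-k}.\quad\Box
\]

\noindent
\emph{Proof of Lemma \ref{lemm:h}:} Write $\lambda=2e^{-u/k}$. As $\varphi(\lambda)=(2-\lambda)\frac{\lambda^k-1}{\lambda-1}$, we have
\begin{equation}\label{eq:phi}
k2^{-k-1}\varphi(2e^{-u/k})\to ue^{-u}
\end{equation}
uniformly on compact sets of complex $u$. The left side is at most $2ue^{-u}$ for $\frac32\le\lambda\le2$, and it is $o(1)$ for $1\le\lambda\le\frac32$. This gives the estimate for $D$, and shows that the maximum is attained at a point $u_0$ with $u_0\to1$.

Let $c_k=ks/2^{k+1}$ and $Y_t=2^{1-t}g_t$, and suppose that $c_k\to c>0$. We claim that for every fixed $M$,
\begin{equation}\label{eq:limit}
Y_t=y(t/k)+O_M\bigl(\tfrac1k+|c_k-c|\bigr)\qquad(1\le t\le Mk).
\end{equation}
By \eqref{eq:g}, $Y_t-Y_{t-1}=-2^{-k}\bigl((s-1)Y_{t-k}-\frac{s-2}{2}Y_{t-k-1}\bigr)$ for $t\ge2$. Induction on $\lceil t/k\rceil$ gives $Y_t=O_M(1)$ and $Y_t-Y_{t-1}=O_M(\frac1k)$ for $2\le t\le Mk$. So for $k+2\le t\le Mk$,
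\[
Y_t-Y_{t-1}=-\tfrac{c_k}{k}Y_{t-k}+O_M(k^{-2}).
\]
The numbers $y(t/k)$ satisfy the same relation with $c$ in place of $c_k$, and both sequences are $1+O(\frac1k)$ for $1\le t\le k+1$. A second induction on $\lceil t/k\rceil$ proves \eqref{eq:limit}.

(a) The function $y$ is positive before $\tau=\tau(c)$, and $y'(\tau)=-c\,y(\tau-1)<0$. So the claim follows from \eqref{eq:limit}.

(b) Now $c=\frac1e$. The function $\tilde y(x)=e^xy(x)$ increases on $[0,1]$ and satisfies $\tilde y'(x)=\tilde y(x)-\tilde y(x-1)$ for $x>1$, so it increases everywhere. Thus $y>0$, and by \eqref{eq:limit} we have $h>Mk$ for every fixed $M$ and large $k$.

For larger $t$ we use the zeros of $P$ in the disc $|z|\le R=\frac12e^{2/k}$. On this disc
\begin{equation}\label{eq:P}
(1-z)P(z)=1-2z+(s-1)z^k-(s-2)z^{k+1}=1-2z+O(\tfrac1k).
\end{equation}
So every zero has the form $z=\frac12e^{u/k}$ with $u=O(1)$ and $\operatorname{Re}u\le2$. Moreover,
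\begin{equation}\label{eq:Plimit}
kP(\tfrac12e^{u/k})\to2(e^{u-1}-u)
\end{equation}
uniformly on compact sets. The only zero of the limit with $\operatorname{Re}u\le2$ is the double zero $u=1$. Indeed, such a zero $u=a+ib$ has $|u|=e^{a-1}<\pi$. If $b\ne0$ then $a=b\cot b<1$ and $e^{a-1}=b/\sin b>1$, which is impossible.

By Hurwitz's theorem $P$ has exactly two zeros in the disc, and both have $u\to1$. Since $P(z)=z^k(s-\varphi(1/z))$, they satisfy $\varphi(2e^{-u/k})/D=1+\varepsilon$. By \eqref{eq:phi} and Taylor's formula at $u_0$, the left side is $1-(\frac12+o(1))(u-u_0)^2$. So the zeros correspond to conjugate points $u_1,\bar u_1$ with
\[
\omega:=\operatorname{Im}u_1=(1+o(1))\sqrt{2\varepsilon}.
\]
Write $kP(\frac12e^{u/k})=(u-u_1)(u-\bar u_1)Q(u)$. The analytic function $Q$ is real on the real axis, and near 1 it converges uniformly to $2(e^{u-1}-u)/(u-1)^2$. Hence $|Q(u_1)|\to1$ and $\vartheta:=\arg Q(u_1)=O(\omega)$. For $z_1=\frac12e^{u_1/k}$ we get $z_1P'(z_1)=2i\omega Q(u_1)$.

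On the circle $z=Re^{ib/k}$, $|b|\le\pi k$, both $|1-2z|$ and $|P(z)|$ are $\Omega((1+|b|)/k)$. For $P$ this follows from \eqref{eq:P} when $|b|$ exceeds a large constant, and from \eqref{eq:Plimit} otherwise. So by \eqref{eq:P},
\[
\frac1{P(z)}-\frac{1-z}{1-2z}=O\Bigl(\frac{k}{(1+|b|)^2}\Bigr),
\]
and this bound has mean $O(1)$ on the circle. For $t\ge1$ the integral of $\frac{1-z}{1-2z}z^{-t-1}$ over the circle vanishes, as one sees by enlarging the circle. The residue theorem, applied to $z^{-t-1}/P(z)$, now gives
\[
g_t=-2\operatorname{Re}\frac{z_1^{-t}}{z_1P'(z_1)}+O(R^{-t})
=|z_1|^{-t}\left(\frac{\sin(\omega t/k+\vartheta)}{\omega|Q(u_1)|}+O(1)\right).
\]
So for a large constant $M$ we have $g_t>0$ when $M\le t/k\le\frac\pi\omega-M$, and $g_t<0$ when $t=\lceil k(\frac\pi\omega+M)\rceil$. As $h>Mk$, we conclude that $h=\pi k/\omega+O(k)$. $\Box$

\section{The lower bounds}

The first proof counts the nodes level by level, in the manner of Golod and Shafarevich \cite{GS}.

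\medskip\noindent
\emph{Proof of Lemma \ref{lemm:lower}:} Take a search tree of a $(k,s)$-formula whose leaves carry distinct clauses. Let $n_i$ and $\ell_i$ be the numbers of inner nodes and of leaves on level $i$, the root being on level 0. Every leaf has depth at least $k$. So $n_i=2^i$ for $i<k$, and $\ell_i=2n_{i-1}-n_i$ for $i\ge1$. The coefficients $b_i$ of $P(z)\sum_in_iz^i$ are therefore
\[
b_0=\dots=b_{k-1}=1,\qquad b_{i+k}=s\,n_i-(\ell_{i+1}+\dots+\ell_{i+k})\quad(i\ge0).
\]
Dividing by $P(z)$, we get for all $t\ge0$
\begin{equation}\label{eq:n}
n_t=S_t+\sum_{i\ge0}g_{t-k-i}\bigl(s\,n_i-\ell_{i+1}-\dots-\ell_{i+k}\bigr).
\end{equation}

Fix $t<p$ and give each inner node on level $i$ the weight $g_{t-k-i}$. The weights are nonnegative and do not increase along a branch. Let every leaf collect the weights of the $k$ ancestors that query the variables of its clause. The clauses are distinct, so each inner node is used by at most $s$ leaves, and the total is at most $\sum_ig_{t-k-i}\,s\,n_i$. Every leaf collects at least the weight of its $k$ lowest proper ancestors, so the total is at least $\sum_ig_{t-k-i}(\ell_{i+1}+\dots+\ell_{i+k})$. Hence the sum in \eqref{eq:n} is nonnegative, and $n_t\ge S_t\ge g_t>0$.

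Since the tree is finite, so is $p$. By Lemma \ref{lemm:smooth} we have $h\le p+12$, and the number of clauses is at least
\[
n_{p-1}\ge g_{p-1}\ge s\,g_{p-1-k}\ge s\bigl(2-O(\tfrac1k)\bigr)^{p-k-2}\ge2^{h-O(h/k)}/k.\quad\Box
\]

\noindent
\emph{Proof of Theorem \ref{theo:general}:} Let $L=\lceil\log k\rceil$, $n=\lfloor(k-2)/c\rfloor$ and $t=k-L+n$. Walk down from the root, answering each query by a fair coin. A query \emph{hits} a clause $C$ if it asks for a variable of $C$ and no earlier answer satisfies $C$. Let $q_C$ be the probability that $C$ is falsified within $t$ steps. In that event the $i$th hit of $C$ occurs within the first $n$ steps, for every $i\le L$. Given such a hit, the probability that $C$ gets falsified is at most $2^{-(k-i+1)}$. So the expected number of hits of $C$ in the first $n$ steps is at least
\[
q_C\sum_{i=1}^L2^{k-i+1}\ge q_C\,2^{k+1}\bigl(1-\tfrac1k\bigr).
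\]
A query hits at most $c\,2^{k+1}/k$ clauses, so $\sum_Cq_C\le\frac{cn}{k-1}\le1-\frac1k$. Thus the walk reaches an inner node on level $t$ with probability at least $\frac1k$. There are at least $2^t/k$ such nodes, and at least as many leaves. As $2^L\le2k$, the claim follows. $\Box$

\section{A construction of matching size}

\emph{Proof of Lemma \ref{lemm:upper}:} Let $H=p+19$. We grow the tree from the root in three steps. The first and the last follow \cite{G}, and the bookkeeping is that of the leaf-vectors in \cite{GST}. The second step halves a potential, as in the tenure games of Spencer \cite{S} and Doerr \cite{D}. Here the potential depends on the level, and the main work is to keep the loss per split down to a constant number of occurrences.

Every node $v$ created in the first two steps holds $s+6$ \emph{tokens}, each with a \emph{need} in $\{0,\dots,k\}$. A token of need $j$ reserves room for a leaf $j$ levels below $v$. Let $U_j(v)$ be the number of tokens of need at most $j$. The root has $U_{k-1}=0$, a node with $U_0\ge1$ is a leaf, and the children $v',v''$ of a node $v$ will always satisfy
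\begin{equation}\label{eq:split}
U_{j-1}(v')+U_{j-1}(v'')\le U_j(v)\qquad(1\le j\le k).
\end{equation}
For a node $v$ on level $H-t$ with $k-1\le t<p$ we define the potential
\[
\Psi(v)=\frac1{S_t}\sum_{j=0}^{k-1}U_j(v)\,g_{t-j}.
\]
For $k\le t\le p-\frac k4$ and $0\le j\le k$, Lemma \ref{lemm:smooth}(a) and $g_0=g_1$ give
\begin{equation}\label{eq:weights}
g_{t-j}=\Theta(2^{-j}g_t),\qquad S_t=\Theta(g_t),\qquad S_{t-1}=(2+o(1))g_{t-1}.
\end{equation}

In the first step we take a complete binary tree of height $d=\min(\lfloor k/2\rfloor,H-k+1)$. For an integer $\alpha$ with $0\le\alpha\le s$ we give each node on level $i$ the values
\[
U_j=0\quad(j<k-i),\qquad U_j=\lfloor\alpha2^{j-k}\rfloor\quad(k-i\le j<k).
\]
Then \eqref{eq:split} holds.

\begin{lemm}\label{lemm:first}
We can choose $\alpha$ such that the nodes on level $d$ have $\Psi\ge1$. If $d\le H-k$, we can also achieve $\Psi\le1+k^{-3}$ and $\alpha=\Omega(s)$.
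\end{lemm}
\emph{Proof:} Let $t=H-d$. Applying \eqref{eq:S} $d$ times and then Lemma \ref{lemm:smooth}(b), we get
\[
\sum_{j=k-d}^{k-1}s2^{j-k}g_{t-j}=S_t-2^{-d}S_H\ge S_t+2^{-d}s\,g_{H-k}.
\]
Rounding the numbers $s2^{j-k}$ down loses at most $d\,g_{H-k}$, and $d\le2^{-d}s$. So $\alpha=s$ gives $\Psi\ge1$. Take the least $\alpha$ with $\Psi\ge1$.

If $d\le H-k$ then $d=\lfloor k/2\rfloor$ and $k\le t\le p-\frac k4$. By \eqref{eq:weights}, changing $\alpha$ by 1 changes $\Psi$ by $O(2^{-k/2})$, so $\Psi\le1+k^{-3}$. Also $1\le\Psi=O(\alpha k2^{-k})$, so $\alpha=\Omega(s)$. $\Box$

\medskip
The second step extends the tree from level $d$ to level $H-k+1$. It is skipped if $d=H-k+1$. Put $J=\lceil4\log k\rceil$ and
\[
x_j(v)=2^{-j}U_j(v),\qquad r_j(v)=2^{-j}\max(U_j(v)-1,0),\qquad X(v)=\sum_{j=2J+1}^kx_j(v).
\]
We call a node $v$ with $U_0(v)=0$ \emph{regular} if
\begin{itemize}
\item[(i)] $1\le\Psi(v)\le1+k^{-3}$,
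\item[(ii)] $r_j(v)\le k^{-1/2}$ for all $j\le2J$, and
\item[(iii)] $U_{k-2}(v)\le0.8s$.
\end{itemize}
The nodes on level $d$ are regular. By (ii), a regular node has at most one token of need 1 or 2.

\begin{lemm}\label{lemm:second}
Let $v$ be a regular node on one of the levels $d,\dots,H-k$. Then $X(v)=\Theta(1)$. Moreover, $v$ can be given two children satisfying \eqref{eq:split} such that each child $v'$ is a leaf, or satisfies (i) and
\begin{align}
x_{j-1}(v')&=\rho\,x_j(v)+O(k^{-3})&&(2J<j\le k),\label{eq:x}\\
r_{j-1}(v')&\le(1+O(k^{-1/2}))\rho\,r_j(v)+O(k^{-3})&&(1\le j\le2J)\label{eq:r}
\end{align}
for some $\rho=\rho(v')\in[0.6,2]$. If $U_1(v)=0$ then $\rho\le1.4$, and otherwise one child is a leaf.
\end{lemm}
\emph{Proof:} Let $v$ be on level $H-t$, so $k\le t\le p-\frac k4$. We distribute the tokens of $v$ among the children and discard a few. A token passed to a child has its need lowered by 1, and the child is filled up with new tokens of need $k$. This guarantees \eqref{eq:split}.

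Give a token of $v$ of need $i$ the weight
\[
w_i=(g_{t-i}+g_{t-i-1}+\dots+g_{t-k})/S_{t-1}.
\]
The potential of a child is then the total weight of the tokens it receives. We have $1=w_1>\dots>w_k$ and $w_{k-1}\le3w_k$. By \eqref{eq:weights}, $w_i=\Theta(2^{-i})$ and $w_2\le0.51$. By \eqref{eq:S} the total weight of the tokens of $v$ is
\[
W=\frac1{S_{t-1}}\sum_{j=1}^kU_j(v)g_{t-j}=2+6w_k+(\Psi(v)-1)\frac{S_t}{S_{t-1}},
\]
so $2+6w_k\le W\le2+O(k^{-3})$. By (ii), $U_j(v)\le1+2^jk^{-1/2}$ for $j\le2J$, so these terms contribute at most $1+o(1)$ to $W$. The other terms contribute $\Theta(X(v))$. Hence $X(v)=\Theta(1)$.

Call a token \emph{heavy} if its need is at most $J$, and \emph{light} otherwise. A light token weighs at most $k^{-3}$. Sort the tokens by decreasing weight. Let $\beta$ be the weight of the first heavy token, or 0 if there is none. By (ii), every other heavy token weighs $O(k^{-1/2})$, and together they weigh $O(Jk^{-1/2})$. So the light tokens have total weight $\Lambda\ge1-o(1)$.

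\emph{Case 1: $U_1(v)=1$.} The left child receives the token of need 1 and is a leaf. The right child receives all other tokens, of weight $W-1\in[1,1+O(k^{-3})]$. We put $\rho=2$.

\emph{Case 2: $U_1(v)=0$.} Now $\beta\le0.51$, so
\[
\theta=\frac{W/2-\beta}{W-\beta}\in[0.32,0.5].
\]
The first heavy token, if any, goes left. The other heavy tokens are distributed so that, for every $n$, exactly $\lfloor\theta n\rfloor$ of the first $n$ of them go left. By partial summation, the weight sent left in this way differs from a $\theta$-fraction by at most the largest of their weights, which is $O(k^{-1/2})$. So the left child would reach weight $W/2$ by receiving light weight $\theta'\Lambda$, for some $\theta'=\theta+O(k^{-1/2})\in[0.3,0.7]$. We put $\rho=2\theta'$ for the left child and $\rho=2(1-\theta')$ for the right child.

We distribute the light tokens one at a time, in sorted order. Let $\Delta$ be the light weight sent left so far minus $\theta'$ times the light weight distributed so far. The next token goes right if $\Delta>0$ and left otherwise. After a token of weight $w$, the new value of $|\Delta|$ is at most the maximum of $w$ and the old value. So $|\Delta|\le k^{-3}$ throughout.

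The tokens of need $k-1$ or $k$ come last. By (iii) there are at least $s/5$ of them, of total weight $\Omega(\frac1k)$. They cannot all go to the same child, since $\Delta$ would then change by $\Omega(\frac1k)$. So one of them moves $\Delta$ from a positive to a nonpositive value or back, and from then on $|\Delta|\le w_{k-1}\le3w_k$. Thus each child receives a weight within $3w_k$ of $W/2$, which lies in $[1,1+O(k^{-3})]$.

In both cases each child $v'$ that is not a leaf has received light weight $\Omega(1)$. It discards light tokens until its weight is in $[1,1+k^{-3}]$. This gives (i), and the discarded weight is $O(k^{-3})$.

It remains to count tokens. For each $i>J$, the child $v'$ keeps a $\frac\rho2$-fraction of the tokens of need $i$, up to an error of $O(k^{-3})$ in weight and hence of $O(2^ik^{-3})$ in number. So for $j>J$ it keeps
\[
\tfrac\rho2\bigl(U_j(v)-U_J(v)\bigr)+O(2^jk^{-3})
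\]
light tokens of need at most $j$. For $j>2J$ we have $U_J(v)\le1+2^J=O(2^jk^{-3})$, which proves \eqref{eq:x}.

In Case 1, \eqref{eq:r} is immediate from \eqref{eq:split}. In Case 2 let $j\le J$ and $n=2^jr_j(v)$. Of the tokens of need at most $j$, the left child receives at most $1+\theta n$ and the right child at most $1+(1-\theta)n$. This proves \eqref{eq:r} for $j\le J$. For $j>J$ we add the light tokens to the count for $J$, and absorb additive constants in the error term, using $2^jk^{-3}\ge1$. $\Box$

\medskip
We have to show that the splitting can be repeated as often as we like.

\begin{lemm}\label{lemm:regular}
Every node obtained from level $d$ by repeated use of Lemma \ref{lemm:second} is a leaf or regular.
\end{lemm}
\emph{Proof:} Let $v_0,\dots,v_{n+1}$ be a downward path of such nodes, none of them a leaf, with $v_0$ on level $d$. For $a\le b$ let $\Pi(a,b)=\rho(v_{a+1})\cdots\rho(v_b)$. We assume by induction that $v_0,\dots,v_n$ are regular and that $\Pi(a,b)\le k^{1/4}$ whenever $b\le n$ and $b-a\le k$. We prove both statements for $n+1$. No implied constant below depends on $n$.

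Since $\rho\le2$, we have $\Pi(a,b)\le2k^{1/4}$ for $b\le n+1$ and $b-a\le k$. Iterating \eqref{eq:x} therefore gives
\begin{equation}\label{eq:iterate}
x_j(v_b)=\Pi(a,b)\,x_{j+b-a}(v_a)+O(k^{-7/4})
\end{equation}
for $a\le b\le n+1$ and $2J\le j\le k-(b-a)$. If we take $a=\max(0,b-k+j)$, then $x_{j+b-a}(v_a)$ is either $(s+6)2^{-k}$ or a value prescribed in the first step. It is always $O(\frac1k)$, and it is $\Omega(\frac1k)$ if $j\ge k-d$. We refer to this use of \eqref{eq:iterate} as \emph{tracing back}.

We first bound $\Pi$ from below. For $b<n$, summing \eqref{eq:x} and using $X(v_b)=\Theta(1)$ gives
\[
X(v_{b+1})\le\rho(v_{b+1})X(v_b)+O(\tfrac1k)\le\bigl(1+O(\tfrac1k)\bigr)\rho(v_{b+1})X(v_b).
\]
As $X=\Theta(1)$ at $v_0,\dots,v_n$, it follows that $\Pi(a,b)=\Omega(1)$ for $b\le n$ and $b-a\le k$. Tracing back, we obtain $x_j(v_b)=\Omega(\frac1k)$ for all $b\le n$ and $k-d\le j\le k$.

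Next we bound $\Pi$ from above. Let $a\le b\le n$ and $b-a\le k/3$. Sum \eqref{eq:iterate} over those $j$ for which $k-d\le j+b-a\le k$. There are at least $k/2$ of them, and all satisfy $j\ge k/6>2J$. We get
\[
X(v_b)\ge\Omega(1)\cdot\Pi(a,b)-O(k^{-3/4}),
\]
so $\Pi(a,b)=O(1)$. Multiplying at most four such products and one factor $\rho\le2$, we see that $\Pi(a,b)=O(1)$ for $b\le n+1$ and $b-a\le k$. In particular these products are at most $k^{1/4}$.

Tracing back now gives $r_{2J}(v_b)\le x_{2J}(v_b)=O(\frac1k)$ for all $b\le n+1$. Also $r_j(v_0)=0$ for $j\le2J$. So at most $2J$ applications of \eqref{eq:r} yield, for every $j\le2J$,
\[
r_j(v_{n+1})\le\bigl(1+O(k^{-1/2})\bigr)^{2J}\cdot O\bigl(\tfrac1k+Jk^{-3}\bigr)=O(\tfrac1k).
\]
This proves (ii) for $v_{n+1}$, and (i) is part of Lemma \ref{lemm:second}.

We turn to (iii). If $n=0$ then $U_{k-2}(v_1)\le U_{k-1}(v_0)\le s/2$. Let $n\ge1$. If $U_1(v_{n-1})=1$ then the sibling of $v_n$ is a leaf, so $U_1(v_n)\le U_2(v_{n-1})-1=0$. Hence at least one of $\rho(v_n)$ and $\rho(v_{n+1})$ is at most $1.4$. Two applications of \eqref{eq:x} give
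\[
U_{k-2}(v_{n+1})\le\tfrac{2\cdot1.4}{4}(s+6)+O(2^kk^{-3})\le0.8s.\quad\Box
\]

After the second step, every branch ends in a leaf or in a node on level $H-k+1$ with $U_0=0$ and $\Psi\ge1$. The third step completes the branches of the second kind.

\begin{lemm}\label{lemm:third}
Let $v$ be a node on level $H-k+1$ with $U_0(v)=0$ and $\Psi(v)\ge1$. There is a binary tree with at most $s+6$ leaves, of which at most $U_j(v)$ have depth at most $j$, for every $j\le k$.
\end{lemm}
\emph{Proof:} A token of need $i<k$ contributes $(g_0+\dots+g_{k-1-i})/S_{k-1}=2^{-i}$ to $\Psi(v)$. Add up these contributions in decreasing order. Each partial sum is a multiple of the next term, so some partial sum equals 1. By Kraft's theorem, the needs of the tokens in this sum are the depths of the leaves of a binary tree. $\Box$

\medskip
We attach such a tree at each of these nodes. By \eqref{eq:split} and induction from the bottom, every node $v$ that holds tokens has at most $U_j(v)$ leaves within distance $j$ below it, for $0\le j\le k$. For $j=k$ this bound is $s+6$, and for the root and $j=k-1$ it is 0. The other nodes have at most $s+6$ leaves below them altogether. So we have built a $(k,s+6)$-tree. Since $H\le h+19$, it has at most $(s+6)2^{H-k+1}=O(2^h/k)$ leaves, which proves Lemma \ref{lemm:upper}. $\Box$

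\end{document}
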